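# Joint Alignment of All Prefixes of Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

In $O(T^2)$ time, dynamic time warping (DTW) fills a table containing the optimal cost for every pair of prefixes of two series of length $T$. Joint alignment couples $N$ warping paths through the area between them and is solved by max-flow, which returns a single entry of the corresponding table. For fixed $N$, standard techniques need about $T^3$ time to obtain all entries. We ask how much of the DTW table survives the coupling. For two coupled paths, we compute the whole table exactly in $O(T^2\log T)$ operations, without max-flow. For every fixed $N$ and polynomially bounded integer data, we compute it in $T^{3-1/(2N)+o(1)}$ time. We also give barriers for general cost tables, which already apply to the diagonal entries. For three paths, a near-quadratic algorithm would compute min-plus products of $p\times p$ matrices in $p^{8/3+o(1)}$ time. Under the Orthogonal Vectors hypothesis, the optimal exponent tends to 3 as $N$ grows.

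## 1 Introduction

Time series are often compared before they are complete, or without knowing where the match should end [1]. DTW handles this at no extra cost, because its dynamic programming (DP) table contains the answer for every endpoint. For the same reason, appending a frame costs only linear time.

When many pairs of series are related, graphical time warping (GTW) [2] aligns them jointly by penalizing the area between neighboring warping paths. This is a min-cut problem. Mi et al. [3] accelerated it with BILCO, which runs DP inside the embedded DTW problems and starts from an approximate alignment. A single instance can now be solved in almost-linear [4] and even near-linear expected time [5] in the size of the graph.

The two ingredients of BILCO suggest a question that, to our knowledge, has not been studied. **Does joint alignment have a DP table? That is, can all prefixes be aligned for about the price of one alignment?** For fixed $N$, solving each entry separately takes about $T^4$ time. Nestedness of parametric minimizers [6, 7] lowers this to $T^{3+o(1)}$. The direct DP over all $N$ path positions takes $O(T^{N+1})$ time. Both are cubic even for $N=2$.

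We use two properties of the problem. First, two distant paths cannot cross soon, and until they cross the area penalty splits into one term per path. Second, each path interacts with the outside of a square block through only two numbers, however large the block is. These properties, together with a reduction, give three results.

(a) For $N=2$ and real costs, the table takes $O(T^2\log T)$ operations (Theorem 1). This is within one logarithm of the output size.

(b) For every fixed $N$ and polynomially bounded integer data, the table takes $T^{3-1/(2N)+o(1)}$ time (Theorem 2).

(c) For general cost tables, extending (a) to $N=3$ would give exponent $8/3$ for min-plus products. Under the Orthogonal Vectors hypothesis, the saving in (b) must vanish as $N$ grows (Theorem 3).

Result (c) also limits what initialization can achieve. Under that hypothesis and for large constant $N$, updating the optimal value after each new frame is, in the worst case, almost as expensive as starting over. This holds even if all earlier alignments and flows are kept.

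## 2 Problem formulation

The DTW grid has nodes $(i,j)\in\{0,\dots,T\}^2$ and steps $(1,0)$, $(0,1)$ and $(1,1)$. The $n$th pair of series is given by a cost table $c_n(i,j)\ge0$, and $cost_n(P)$ is the sum of $c_n$ over the nodes of a path $P$. Given a set $Neib$ of unordered neighbor pairs and $\kappa\ge0$, the **prefix table** is

$$D(i,j)=\min_{P_1,\dots,P_N}\Big(\sum_{n=1}^N cost_n(P_n)+\kappa\sum_{(m,n)\in Neib}dist(P_m,P_n)\Big).\tag{1}$$

All paths run from $(0,0)$ to $(i,j)$, and $dist$ is the area between two paths. The problem of [2, 3] is the entry $D(T,T)$. The **diagonal** consists of the entries $D(t,t)$.

We also use the time $\tau=i+j$ and the height $h=j-i$. A path is then the graph of a function $h(\tau)$ with slopes in $\{-1,0,1\}$, and

$$dist(P_m,P_n)=\tfrac12\int|h_m-h_n|\,d\tau.$$

Throughout, $N$ is fixed, and constants and $o(1)$ terms may depend on it.

## 3 Method

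Section 3.1 treats two paths, and Section 3.2 treats any fixed number. Sections 3.3 and 3.4 give the time and memory bounds. Complete proofs are in the supplementary, after the references.

### 3.1 A multiscale sweep for two paths

#### 3.1.1 Only nearby paths need frequent updates

Subdivide each diagonal step at its midpoint, so that every edge advances $\tau$ by one. The graph remains planar. Charge $c_n(v)$ to each edge entering a grid node $v$.

Let $V_\tau(x,y)$ be the least objective accumulated up to time $\tau$ by two paths ending at heights $x$ and $y$. Then $V_0(0,0)=c_1(0,0)+c_2(0,0)$ and $D(i,j)=V_{i+j}(j-i,j-i)$. Each value of $V_{\tau+1}$ is a minimum of at most nine candidates obtained from $V_\tau$.

Call the set of pairs with $|x-y|\le s$ **band $s$**. Instead of computing all of $V$, we update pairs at distance about $\ell$ only about once every $\ell$ steps. This near/far schedule is in the spirit of multipole methods [8].

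#### 3.1.2 Distant paths can be advanced one at a time

Fix a time interval of length $\ell$. Let $d_n^\pm(a,x)$ be the shortest distance across it from height $a$ to height $x$, where an edge $e$ weighs its charge in table $n$ plus $\pm\frac\kappa2\int_e h\,d\tau$. These four **distance tables** are infinite for $|a-x|>\ell$, so they occupy $O(T\ell)$ space. Like the boundary distance tables used for edit distance [9], they are Monge, so the SMAWK algorithm [10] applies.

**Lemma 1:** Given a distance table $d$, a vector $v$ and an interval $I$ of $O(\ell)$ heights, the values $\min_a(v(a)+d(a,x))$ for all $x\in I$ can be computed in $O(\ell)$ operations.

**Lemma 2:** Let $k\le6$. Given $V_\tau$ on band $(k+2)\ell$ and the distance tables of $[\tau,\tau+\ell]$, all values $V_{\tau+\ell}(x,y)$ with $2\ell<|x-y|\le k\ell$ can be computed in $O(T\ell)$ operations.

The remaining band is handled recursively. We pad $T$ to a power of two and call Sweep$(0,2T)$.

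```
Algorithm 1  Sweep(τ, ℓ)
Input:  V_τ on band 4ℓ
Output: V_{τ+ℓ} on band 2ℓ, and the distance tables of [τ, τ+ℓ]
if ℓ = 1 then
    apply the one-step recurrence and record D(i,j) for i+j = τ+1
    read the distance tables from the edges
else
    s = ℓ/2
    Sweep(τ, s);    extend V_{τ+s} to band 6s          ▷ Lemma 2
    Sweep(τ+s, s);  extend V_{τ+ℓ} to band 4s          ▷ Lemma 2
    compose the distance tables of the two halves      ▷ Lemma 1
end if
```

### 3.2 Block elimination for a fixed number of paths

#### 3.2.1 A block is a submodular function of $2N$ integers

Represent each path by the triangular faces below it, so that (1) becomes a cut function [2]. Divide the grid into $\ell\times\ell$ blocks and minimize over the faces inside each block in advance. This resembles dense distance graphs for planar shortest paths [11], except that a block now yields a submodular function instead of a graph.

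The boundary faces of a block form two ordered lists, and each path selects a prefix of both. This motivates the following definition.

A **chain system** on a ground set $E$ is a collection of terms. Term $b$ has at most $r=O(1)$ disjoint ordered lists of elements, called chains. It also has an integer function $f_b$ of their prefix lengths, which can be evaluated in constant time and is submodular:

$$f_b(x\wedge y)+f_b(x\vee y)\le f_b(x)+f_b(y).$$

Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Every element lies in some chain, and different terms may share elements.

A set $X\subseteq E$ is **feasible** if it meets every chain in a prefix. Its value is $F(X)=\sum_bf_b(X)$. We write $L$ for the total length of all chains and $W\ge2$ for a bound on every $|f_b|$. The notation $\tilde O$ hides powers of $\log L$.

#### 3.2.2 Minimization in time almost linear in the boundary size

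Axiotis et al. [12] minimize sums of submodular functions by repeatedly approximating each residual term by a directed cut function, following [13]. For a term on $\ell$ elements they use about $\ell^2$ arcs and lose a factor of about $\ell^2$, which would cancel the benefit of the blocks. For chains, we show that near-linearly many arcs and a logarithmic loss suffice.

We start with a known divide-and-conquer fact, essentially from [14].

**Lemma 3:** The least minimizer of a submodular function on a product of $r=O(1)$ integer intervals, with $L$ points in the intervals altogether, can be found in $\tilde O(L)$ time and evaluations.

**Lemma 4:** Let $g\ge0$ be a submodular function of $r=O(1)$ chains of total length $L$, with constant-time evaluation, that vanishes on the empty set and the full set. For any $\Delta>0$, one can construct in $\tilde O(L)$ time at most $rL$ arcs with the following properties. If $k(x)$ of the arcs leave the feasible set $x$, then

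(i) $g(x)\ge k(x)\Delta/(2r^2)$;

(ii) $k(x)=0$ implies $g(x)<r^2\Delta$.

**Lemma 5:** The least minimizer of a chain system can be found deterministically in $L^{1+o(1)}\log^{O(1)}W$ time.

#### 3.2.3 One column costs about as much as one entry

Raising the endpoint only raises the lowest optimal paths. The usual recursion for nested minimizers therefore applies.

**Lemma 6:** Let $Y_0\subseteq\dots\subseteq Y_q\subseteq E_0\subseteq E$, where each $Y_j$ is the intersection of $E_0$ with some feasible set. All values $\min\{F(X):X\text{ feasible},\ X\cap E_0=Y_j\}$ can be computed in $(L+q)^{1+o(1)}\log^{O(1)}W$ time.

We use Lemma 6 twice. It first tabulates the block functions. It then computes each column of $D$ from a system of size $O(T^2/\ell)$.

### 3.3 Complexity

**Theorem 1:** For $N=2$ and real nonnegative costs and $\kappa$, the prefix table can be computed deterministically with $O(T^2\log T)$ arithmetic operations and comparisons, storing $O(T^2)$ numbers.

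**Theorem 2:** For every fixed $N$, every $Neib$, and nonnegative integer costs and $\kappa$ bounded by $T^{O(1)}$, the prefix table can be computed deterministically in $T^{3-1/(2N)+o(1)}$ time.

Table 1: Time to compute the prefix table. The flow-based bounds assume polynomially bounded integers.

| | Direct DP | Nested min-cuts with [4] | This paper |
|---|---|---|---|
| $N=2$ | $O(T^3)$ | $T^{3+o(1)}$ | $O(T^2\log T)$ |
| $N=3$ | $O(T^4)$ | $T^{3+o(1)}$ | $T^{17/6+o(1)}$ |
| fixed $N$ | $O(T^{N+1})$ | $T^{3+o(1)}$ | $T^{3-1/(2N)+o(1)}$ |

### 3.4 Memory usage

The sweep uses memory proportional to its output. Block elimination trades memory for time: with $\ell=\lceil T^{1/(2N)}\rceil$, its block tables have $O(T^2\ell^{2N-2})=O(T^{3-1/N})$ entries.

## 4 Lower bounds

Three paths can carry two independent numbers from the endpoint back into the earlier part of the grid. There, the coupling forces them to agree on one of many stored options. The next lemma makes this precise. Its weighted grid builds on an idea of Abboud and Dahlgaard [15].

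**Lemma 7:** Fix $N\ge2$ and a set $Neib$ containing $(n,n+1)$ for all $n<N$. Let $A_1,\dots,A_N$ be $K\times\ell$ matrices with entries in $\{0,\dots,W\}$. Let $a^1,\dots,a^Q\in\{1,\dots,\ell\}^N$ be queries with a common coordinate sum, and put $R=Q+\sum_{q<Q}\|a^{q+1}-a^q\|_\infty$. Computing

$$\min_k\sum_{n=1}^NA_n(k,a^q_n)\quad\text{for all }q$$

reduces in $O(T^2)$ time to computing the diagonal of one instance with $T=O(\ell+\sqrt{K\ell}+R)$. Its costs and $\kappa$ are nonnegative integers bounded by $(TW)^{O(1)}$.

After renumbering, the condition on $Neib$ holds for the chain, grid and all-connected neighborhoods used in [3].

The Orthogonal Vectors (OV) problem asks whether two sets of $p$ binary vectors contain an orthogonal pair, one vector from each set. The OV hypothesis says that for every $\varepsilon>0$ there is a $C$ such that dimension $C\log p$ admits no $O(p^{2-\varepsilon})$ algorithm. It follows from the Strong Exponential Time Hypothesis [16].

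**Theorem 3:** Consider computing the diagonal for general cost tables with polynomially bounded integer data, and $Neib$ as in Lemma 7. Let $c\ge2$.

(a) An $O(T^c)$ algorithm for $N=3$ computes the min-plus product of $p\times p$ matrices with polynomially bounded integer entries in $O(p^{(4+2c)/3})$ time.

(b) An $O(T^c)$ algorithm for some $N\ge3$ finds the minimum weight of a $(3N-4)$-clique in a $p$-vertex graph with polynomially bounded integer edge weights in $O(p^{(N-1)c})$ time. This beats exhaustive search when $c<3-1/(N-1)$.

(c) Under the OV hypothesis, for every $\varepsilon>0$ and every sufficiently large fixed $N$, there is no $O(T^{3-\varepsilon})$ algorithm.

Min-plus products are now known to be computable in truly subcubic time [17], so we do not read (a) as a lower bound of $5/2$, or (b) as a lower bound at its threshold. Part (a) shows that any exponent below $5/2$ yields a truly subcubic min-plus algorithm. Exponent 2 would yield $8/3$, below every bound we know of.

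Part (c) and Theorem 2 together show that, under OV, the optimal exponent is less than 3 for each $N$ and tends to 3. An algorithm that maintains the optimal value while both series of every pair grow computes the diagonal. For large $N$ it therefore cannot take amortized time $O(T^{2-\varepsilon})$ per frame, whereas recomputation takes $T^{2+o(1)}$.

## 5 Conclusion and discussion

The DTW table survives the coupling of two paths at the price of one logarithm. For any fixed number of paths, the columns of the table can still share a polynomial amount of work, but under OV this gain disappears as paths are added.

The closest earlier lower bounds concern a single pair of series. They show that one DTW distance conditionally needs quadratic time [18], and they treat arbitrary edits to the series [19]. In that setting appending a frame is easy, so the difficulty found here comes from the coupling.

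Our results are theoretical and have several limits. Both algorithms read the cost tables offline. Theorem 2 hides factors exponential in $N$, so it does not replace BILCO for thousands of series. The reductions use general cost tables with polynomially large entries, and we do not know whether they extend to scalar series or to constant-size costs. The exact exponent remains open for every $N\ge3$.

## Supplementary: Proofs

We use two published algorithms.

- **SMAWK [10].** Suppose that $M(x,a)>M(x,b)$ implies $M(x',a)>M(x',b)$ whenever $x<x'$ and $a<b$. Then all row minima of $M$ can be found in time linear in the number of rows plus columns.
- **Max-flow [4].** With $m$ arcs and integer capacities at most $U$, an integral maximum flow and a minimum cut can be found deterministically in $m^{1+o(1)}\log^{O(1)}U$ time.

We also use the following **nesting argument** [6]. Let $x$ and $x'$ be the least minimizers of a submodular function on sublattices $\mathcal A$ and $\mathcal A'$. If $x\wedge x'\in\mathcal A$ and $x\vee x'\in\mathcal A'$, then submodularity makes $x\wedge x'$ a minimizer on $\mathcal A$. Hence $x\le x'$.

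### A Two paths

**Proof of Lemma 1.** Let $a<b$ and $x<x'$. By planarity, a path from $a$ to $x'$ and a path from $b$ to $x$ share a node. Exchanging their tails gives

$$d(a,x)+d(b,x')\le d(a,x')+d(b,x).\tag{2}$$

The heights that reach $x$ form an interval, because a path starting between two such heights must meet one of their paths to $x$. By (2), both endpoints of this interval are nondecreasing in $x$. We record these endpoints when the table is built.

Put $M(x,a)=v(a)+d(a,x)$ for $x\in I$ and $a$ within distance $\ell$ of $I$. Delete the columns with $v(a)=\infty$, and then the rows with no finite entry. Within each row, order the infinite entries by their distance from that row's finite interval.

To check the SMAWK condition, suppose that $M(x,a)>M(x,b)$.

- Column $a$ cannot be to the right of the finite interval of row $x$, since $b$ would be farther right.
- If $a$ is to its left, then in row $x'$ column $a$ is at least as far to the left. Column $b$ is either nearer on the left, finite, or no farther to the right than before. The inequality persists.
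- If $a$ is inside the interval, so is $b$. In row $x'$, either both entries are finite and (2) applies, or $a$ is to the left of the interval and $b$ is nearer to it or inside it.

There are $O(\ell)$ rows and columns, so SMAWK gives the bound. ∎

**Proof of Lemma 2.** Suppose $x-y>2\ell$. The difference of the heights changes by at most 2 per time unit, so $h_1>h_2$ throughout the interval. The penalty is then $\frac\kappa2\int h_1-\frac\kappa2\int h_2$, and

$$V_{\tau+\ell}(x,y)=\min_b\big(U(x,b)+d_2^-(b,y)\big),\qquad U(x,b)=\min_a\big(V_\tau(a,b)+d_1^+(a,x)\big).$$

We need $U$ only for $\ell<x-b\le(k+1)\ell$, and this involves $V_\tau$ only on band $(k+2)\ell$. Apply Lemma 1 once for each $b$ and then once for each $x$. The case $y-x>2\ell$ is symmetric. ∎

**Proof of Theorem 1.** We verify the specification of Sweep by induction. For $\ell=1$, the predecessors of band 2 lie in band 4.

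For $\ell=2s$, the input covers band $8s$. The first recursive call and Lemma 2 with $k=6$ give band $6s$ at time $\tau+s$. This suffices for the second call and for Lemma 2 with $k=4$, which together give band $4s=2\ell$ at time $\tau+\ell$. Composing two distance tables takes one application of Lemma 1 per starting height.

Every unit time interval is a leaf of the recursion, so all entries of $D$ are recorded. The work satisfies $S(\ell)=2S(\ell/2)+O(T\ell)$ and $S(1)=O(T)$, which gives $S(2T)=O(T^2\log T)$. An active call stores $O(T\ell)$ numbers, and these amounts sum to $O(T^2)$ along the recursion stack. ∎

### B A fixed number of paths

**Proof of Lemma 3.** We use induction on $r$, scanning all points when $r=1$. By nesting, the least minimizer with first coordinate fixed to $s$ is nondecreasing in $s$. Find it for the middle value of $s$ by induction. Then recurse on the smaller values in the box below it, and on the larger values in the box above it.

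The boxes of one recursion level overlap, in each coordinate, only at endpoints. Their total side length is therefore $O(L)$, and there are $O(\log L)$ levels. Return the best point found, breaking ties toward smaller $s$. ∎

**Proof of Lemma 4.** Fix chains $\alpha$ and $\beta$, possibly equal, of lengths $L_\alpha$ and $L_\beta$. For $1\le s\le L_\alpha$ and $1\le t\le L_\beta+1$, define

$$w(s,t)=\min\{g(x):x_\alpha\ge s,\ x_\beta<t\},$$

with $\min\emptyset=\infty$. This function is nondecreasing in $s$ and nonincreasing in $t$, and $w(s,L_\beta+1)=0$. Taking the meet and join of minimizers gives

$$w(s,t)+w(s',t')\le w(s,t')+w(s',t)\qquad(s\le s',\ t\le t').\tag{3}$$

Let $t_\Delta(s)$ be the largest $t$ with $w(s,t)\ge\Delta$, or 0 if there is none. It is nondecreasing in $s$.

*Computing the thresholds.* By nesting, the least minimizer $x(s,t)$ is nondecreasing in $(s,t)$ wherever it exists. It always exists at $t=t_\Delta(s)+1$. Find these thresholds and minimizers for $s=1$ and $s=L_\alpha$ by binary search and Lemma 3.

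Now suppose they are known at $s^-<s^+$, with minimizers $x^-\le x^+$. For the middle value $s$, we need only test $t\in[t_\Delta(s^-)+1,\ t_\Delta(s^+)+1]$. For such $t$, the minimizer lies in the box $[x^-,x^+]$ if it exists. Use binary search and Lemma 3 in this box, and recurse on both halves. The boxes of each level have total side length $O(L)$. Thus $t_\Delta$, and likewise $t_{\Delta/2}$, takes $\tilde O(L)$ time.

*The arcs.* Put $t_0=0$. As long as it exists, let $s_j$ be the least $s$ with $t_\Delta(s)>t_{j-1}$, and put $t_j=t_{\Delta/2}(s_j)$. Add an arc from element $s_j$ of $\alpha$ to element $t_j$ of $\beta$. Both sequences increase strictly. Doing this for all ordered pairs $(\alpha,\beta)$ creates at most $rL$ arcs.

*Property (i).* The arcs of one pair that leave $x$ are those with $s_j\le x_\alpha$ and $t_j>x_\beta$. If there are any, their indices form an interval $p\le j\le q$, and $g(x)\ge w(s_q,t_p)$.

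For $p<j\le q$, the construction gives $w(s_j,t_{j-1}+1)\ge\Delta$ and $w(s_{j-1},t_{j-1}+1)<\Delta/2$. By (3),

$$w(s_j,t_p)\ge w(s_{j-1},t_p)+\Delta/2.$$

Since $w(s_p,t_p)\ge\Delta/2$, we obtain $g(x)\ge(q-p+1)\Delta/2$. Averaging over the $r^2$ pairs proves (i).

*Property (ii).* Suppose $x_\alpha\ge1$ and $w(x_\alpha,x_\beta+1)\ge\Delta$. Then $s_1\le x_\alpha$. For the last $j$ with $s_j\le x_\alpha$, we have $t_j\ge t_\Delta(x_\alpha)>x_\beta$, so arc $j$ leaves $x$.

Hence, if no arc leaves $x$, each pair has a point $x^{\alpha\beta}$ with

$$g(x^{\alpha\beta})<\Delta,\qquad x^{\alpha\beta}_\alpha\ge x_\alpha,\qquad x^{\alpha\beta}_\beta\le x_\beta.$$

When $x_\alpha=0$, take the zero vector. Then $x=\bigvee_\alpha\bigwedge_\beta x^{\alpha\beta}$. A nonnegative submodular function is subadditive under both $\wedge$ and $\vee$, so $g(x)<r^2\Delta$. This last step is the argument of [13], applied to chains instead of elements. ∎

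**Proof of Lemma 5.** It suffices to find any minimizer, because multiplying $F$ by $L+1$ and adding $|X|$ isolates the least one. Normalize so that $f_b(\emptyset)=0$.

*Invariant.* For each term we maintain a vector $y_b$ on its elements, and write $y_b(X)$ for its sum over $X$. We require that $g_b=f_b-y_b$ be nonnegative and vanish on the full set. Prefix sums allow $g_b$ to be evaluated in constant time.

To initialize $y_b$, insert the elements in order, one chain after another, and record the increments of $f_b$. Submodularity gives the invariant.

Put $z=\sum_by_b$ and $z^-=\sum_v\min(z_v,0)$. Every feasible set satisfies

$$F(X)=z(X)+\sum_bg_b(X)\ge z^-.$$

The gap $\gamma=\min F-z^-$ is therefore nonnegative. Initially it is at most $\Gamma=2LW$.

*One round.* Let $\lambda$ range over the powers of two from $\lambda_0$ up to the first one exceeding $\Gamma$, and let $H$ be their number. Choose $\lambda_0=(LW)^{-O(1)}$ so small that $4r^4LH\lambda_0\le1$. Then $H=O(\log(LW))$. Build a network as follows.

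- For each term and each $\lambda$, include the arcs of Lemma 4 for $g_b$ and $\Delta=2r^2H\lambda$, each with capacity $\lambda$.
- For each term, join each chain element to its predecessor by an arc of capacity $\Gamma+1$.
- Join the source to each $v$ with $z_v<0$, with capacity $-z_v$. Join each $v$ with $z_v>0$ to the sink, with capacity $z_v$.

Let $cut_b(X)$ be the capacity of the arcs of term $b$ that leave $X$. No predecessor arc leaves a feasible set, so Lemma 4(i) gives $cut_b(X)\le g_b(X)$ for feasible $X$.

Compute a maximum flow, of value $\nu$. Add to each $y_b$ the vector of net outflows along the arcs of term $b$. This vector sums to zero, and its sum over a feasible $X$ is at most $cut_b(X)$. The invariant is therefore preserved. The quantity $z^-$ rises by exactly $\nu$, so $\nu\le\gamma\le\Gamma$.

*Progress.* All quantities below refer to the start of the round. Let $X\subseteq E$ be the source side of a minimum cut. Since $\nu\le\Gamma$, the set $X$ is feasible, and

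$$\nu=\big(z(X)-z^-\big)+\sum_bcut_b(X).$$

For each $b$, take the smallest scale $\lambda>cut_b(X)$. No arc of that term and scale leaves $X$, and $\lambda\le2\,cut_b(X)+\lambda_0$. By Lemma 4(ii), $g_b(X)<2r^4H\lambda$. There are at most $L$ terms, so with $\rho=4r^4H$,

$$\gamma\le F(X)-z^-\le\rho\nu+\tfrac12.$$

If $\rho\nu<1/2$, then $X$ is optimal because $F$ is integral. Otherwise $\gamma\le2\rho\nu$, and the gap shrinks by a factor of at least $1-1/(2\rho)$.

Since $\nu\le\gamma$, the first case occurs within $O(\rho\log(\rho\Gamma))$ rounds. Each network has $O(LH)$ arcs. All capacities remain multiples of $\lambda_0$ and are bounded by $(LW)^{O(1)}$, so the max-flow bound finishes the proof. ∎

**Proof of Lemma 6.** By nesting, the least minimizers satisfy $X_0\subseteq\dots\subseteq X_q$. Suppose that, for a range of indices, they are known to lie between feasible sets $X^-\subseteq X^+$. Initially these sets are $\emptyset$ and $E$.

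Truncate each chain to $X^+\setminus X^-$ and discard the terms that become constant. This is again a chain system. For the middle index $j$, enforce $X\cap E_0=Y_j$ by one-element terms of magnitude $2LW+1$, and find $X_j$ by Lemma 5. Recurse on the smaller indices between $X^-$ and $X_j$, and then on the larger indices between $X_j$ and $X^+$.

In this order $X^-$ only grows, so counters can maintain its prefix length on every chain. Each subproblem can therefore be set up in time proportional to its own size. The sets $X^+\setminus X^-$ of one level are disjoint, so that level has total size $O(L+q)$. There are $O(\log(q+2))$ levels.

Finally, obtain the values $F(X_j)$ in increasing order of $j$, reevaluating only the terms that change. ∎

**Proof of Theorem 2.** *The cut function.* Fix a column $i$ and consider the triangulated rectangle $[0,i]\times[0,T]$. Attach one dummy face to each vertical edge on its right side. The ground set has $N$ copies of every face, and $X_n$ denotes the part of $X$ in copy $n$. The region below the rectangle always counts as inside $X_n$, and the region to its left and above it as outside.

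Define $F$ as the sum of the following charges.

- In copy $n$, a directed grid edge pays $c_n$ of its head if its right face is inside $X_n$ and its left face is outside.
- The edge pays a large polynomial number $\Omega$ if its left face is inside and its right face is outside.
- For $(m,n)\in Neib$, each non-dummy face in exactly one of $X_m$ and $X_n$ pays $\kappa/2$.

Each charge is a submodular term on at most two elements. We double all charges during the computation to make them integers.

Require each $X_n$ to contain exactly the lowest $j$ dummy faces. Give each edge the indicator of its right face minus that of its left face. These values telescope around each node and form a unit flow from $(0,0)$ to $(i,j)$.

If no $\Omega$ is paid, this flow is nonnegative. It is then a single path, since the grid is acyclic, and $X_n$ consists of the faces below it. Every path arises in this way, and each face has area $1/2$. Thus the constrained minimum of $F$ is $D(i,j)-\sum_nc_n(0,0)$.

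*Blocks.* Put $\ell=\lceil T^{1/(2N)}\rceil$ and tile the grid with $\ell\times\ell$ blocks, independently of $i$. List the faces of a block that have an edge on its boundary in two chains:

- the bottom side from right to left, followed by the left side upward;
- the right side upward, followed by the top side from right to left.

Faces occurring in both lists are kept only in the first. The region below a path is closed under moving down or right, so it meets each chain in a prefix.

For a block $b$, let $f_b$ be the sum of the charges between its faces, minimized over all copies of its non-boundary faces. Those faces occur in no other charge. Partial minimization preserves submodularity, so $f_b$ is a term with $2N$ chains of length $O(\ell)$.

To tabulate $f_b$, fix $2N-1$ prefix lengths and vary the last one. Lemma 6, applied to the original charges in the block, gives these values in $\ell^2T^{o(1)}$ time. All block tables therefore take

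$$(T/\ell)^2\cdot O(\ell)^{2N-1}\cdot\ell^2T^{o(1)}=T^{2+o(1)}\ell^{2N-1}$$

time.

*Columns.* For column $i$, replace every complete block in the rectangle by its term and keep all other charges. Optimal path tuples remain feasible, so the constrained minima are unchanged. The resulting system has $L=O(T^2/\ell+T\ell)=O(T^2/\ell)$.

Lemma 6, with $E_0$ the set of dummy faces, gives the whole column in $T^{2+o(1)}/\ell$ time. The total time is

$$T^{2+o(1)}\ell^{2N-1}+T^{3+o(1)}/\ell=T^{3-1/(2N)+o(1)}.\qquad∎$$

### C Lower bounds

**Proof of Lemma 7.** Put $w=N\ell$. Shift the $n$th coordinate of every query, and the columns of $A_n$, by $(n-1)\ell$. Fill the other columns in $\{0,\dots,w\}$ with zeros. Every query now satisfies $a_1<\dots<a_N$, and all queries have the same sum $S$.

Put $G=\lceil\sqrt{K/w}\rceil$ and $J=\lceil K/G\rceil$. After duplicating rows if necessary, index the rows of the matrices by **options** $k=(g,e)$ with $0\le g<G$ and $1\le e\le J$. Define $rank(k)=gJ+J-e$.

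*Step 1: a graph that stores the options.* The graph $\mathcal G$ has integer points $(u,v)$, with right edges increasing $u$ and up edges increasing $v$. For $0\le y\le w$, row $(g,y)$ means $v=g(w+1)+y$. Put $v^*=G(w+1)$. The edges are as follows.

- Column 0 runs up from the origin to row $(G-1,0)$.
- Row $(g,0)$ runs right from column 0 to column $J$.
- For each $g$, each column $e\in\{1,\dots,J\}$ runs up from row $(g,0)$ to row $(g,w)$.
- For $y\ge1$, row $(g,y)$ runs right from column 1 to column $J+w$.
- For $1\le x\le w$, **trunk $x$** is column $J+w+1-x$. It runs up from $v=1$ to $v=v^*$.

A path from the origin to the top of a trunk goes from row $(g,0)$ to row $(g,1)$ in a column $e\in\{1,\dots,J\}$ for exactly one pair $(g,e)$. This is its option. The **canonical path** for $(k,x)$ continues up column $e$ to row $(g,x)$, goes right to trunk $x$, and then goes up.

Draw $\mathcal G$ in the DTW grid by $(u,v)\mapsto(i,j)=(4u+4v,4v)$. A right edge becomes four $(1,0)$ steps, and an up edge becomes four $(1,1)$ steps. Extend all trunks diagonally to time $\tau_0=4(J+w)+8v^*+4$.

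Call a tuple of paths **ordered** if $h_1\le\dots\le h_N$ on $[0,\tau_0]$. Two facts follow from the drawing.

- The ranks in an ordered tuple are nondecreasing. When paths with different options first separate, the one of larger rank takes the up edge and becomes higher.
- The canonical paths for $(k,a_1),\dots,(k,a_N)$ are ordered. When two of them separate, the one with larger $a_n$ takes the up edge, and they never meet again.

*Step 2: weights.* Put $B=2W+1$ and $C=W+BJw+1$. For path $n$, give the edges the following weights, with all other weights zero.

- The up edge in column $e\in\{1,\dots,J\}$ entering row $(g,y)$ weighs $A_n(k,y)-A_n(k,y-1)$, where $k=(g,e)$.
- Each right edge of row $(g,y)$ leaving one of the columns $1,\dots,J$ weighs $-By$. The one leaving column $J$ has an additional weight $Cy^2$.
- Each up edge of trunk $x$ weighs $2Cx$.

Consider a path with option $k$ that ends on trunk $x$ and leaves column $J$ in row $(g,y)$. Between choosing its option and leaving column $J$, replacing "right, up" by "up, right" changes its weight by at most $2W-B<0$. Afterwards it uses only trunks with index at least $x$, so it is best to go right first. Its least possible weight is therefore

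$$A_n(k,y)-By(J+1-e)+Cy^2+2Cx\big(v^*-g(w+1)-y\big).$$

Since $Cy^2-2Cxy=C(y-x)^2-Cx^2$, the choice of $C$ forces $y=x$. The canonical path is thus optimal, and its weight is $A_n(k,x)-x\varphi(k)+\psi(x)$, where

$$\varphi(k)=B(J+1-e)+2Cg(w+1),\qquad\psi(x)=2Cxv^*-Cx^2.$$

On the edge that selects option $k$, add $S\varphi(k)-\Lambda\,rank(k)$ for path 1 and $\Lambda\,rank(k)$ for path $N$. Choose $\Lambda$ larger than twice the total absolute value of all other weights.

An ordered tuple now pays $\Lambda(rank(k_N)-rank(k_1))$, so an optimal ordered tuple uses a single option. The $\varphi$ terms then cancel, because $\sum_na_n=S$. Hence the least weight of an ordered tuple ending on trunks $a_1,\dots,a_N$ is

$$\min_k\sum_nA_n(k,a_n)+\sum_n\psi(a_n).\tag{4}$$

*Step 3: wires that select the query.* In table $n$, continue trunk $x$ after time $\tau_0$ as the **wire** $h=4x+\sigma_n(\tau)$. Put $a_n^0=J+w+1$, so that $\sigma_n(\tau_0)=-4a_n^0$. Define

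$$\tau_q=\tau_{q-1}+4\|a^q-a^{q-1}\|_\infty+2.$$

On $[\tau_{q-1},\tau_q]$, let $\sigma_n$ move with slope $\pm1$ to the value $-4a_n^q$ and then stay constant. Each constant part has positive even length, so the wires are warping paths. In table $n$, the diagonal node at time $\tau_q$ lies on wire $a_n^q$.

Call the nodes of the drawing and of its wires **open** in table $n$. An open node after time $\tau_0$ has exactly one open predecessor, for the following reasons.

- A step of duration $\delta\in\{1,2\}$ changes the height by $2-\delta$ in absolute value. Nodes on different wires that are $\delta$ apart in time differ in height by at least $4-\delta$.
- A shortcut within one wire would require two consecutive steps of opposite slopes, which the constant parts exclude.

An open path to the diagonal node at time $\tau_q$ must therefore follow wire $a_n^q$ from the end of trunk $a_n^q$. We take $T=\tau_Q=O(\ell+\sqrt{K\ell}+R)$.

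*Step 4: costs.* Choose $\kappa$ larger than twice the total absolute weight from Step 2. Let $\mu_n$ be the number of neighbors of $n$ with smaller index minus the number with larger index. Then

$$\frac\kappa2\sum_{(m,n)\in Neib}|h_m-h_n|=\frac\kappa2\sum_n\mu_nh_n+\kappa\sum_{(m,n)\in Neib,\ m<n}\max(h_m-h_n,0).\tag{5}$$

Define table $n$ in three stages, starting from zero.

1. On the middle node of each drawn edge of $\mathcal G$, place its weight minus $\frac\kappa2\mu_n\int h\,d\tau$, with the integral taken along that edge. This is an integer.
2. Add $Z$ to every open node with $\tau\le\tau_0$. Choose $Z$ larger than $\kappa N^2T^2$ plus twice the total absolute value placed in stage 1 over all tables.
3. Give every non-open node a cost larger than $\kappa N^2T^2$ plus the sum of all open costs.

All costs are nonnegative and bounded by $(TW)^{O(1)}$.

Consider an optimal tuple for the diagonal node at time $\tau_q$. By stage 3, its paths use only open nodes, so they are forced from time $\tau_0$ onward.

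A path to $(i,j)$ has $i+1$ nodes, plus one for each $(0,1)$ step. By stage 2, the paths therefore take no $(0,1)$ step before $\tau_0$. In the coordinates $(i-j,j)$, the other two steps are unit right and up steps, and the drawing is $\mathcal G$ scaled by 4. The paths thus follow $\mathcal G$ and its trunk extensions.

Stage 1 cancels the linear part of (5) along $\mathcal G$. The objective is therefore the sum of three quantities: the total weight from Step 2, the integral over $[0,\tau_0]$ of the last term of (5), and a constant depending only on the query.

The integral is zero for an ordered tuple. Otherwise it is at least $\kappa$, since two consecutive paths enclose at least one face in the wrong order. So the optimal tuple is ordered, and $D(\tau_q/2,\tau_q/2)$ equals (4) plus that constant.

The constant consists of the $Z$ charges, the linear part of (5) on the trunk extensions, and the area penalty along the forced wires. It can be computed in $O(T)$ time per query, and $Q\le T$. ∎

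**Proof of Theorem 3.** In (a) and (b), we first add a constant to make all input numbers nonnegative.

(a) Consider the product of an $s\times s^3$ matrix and an $s^3\times s$ matrix. Let $A_1$ be the transpose of the first, let $A_2$ be the second, and let $A_3=0$, all padded to $\ell=2s$ columns. List the queries $(x,y,2s+1-x-y)$ row by row in alternating directions, so that $R=O(s^2)$.

Lemma 7 gives $T=O(s^2)$, so this product takes $O(s^{2c})$ time. A square product of size $p=s^3$ consists of $s^4$ such products, for a total of $O(p^{(4+2c)/3})$.

(b) Put $d=N-1$ and give non-edges and loops a prohibitively large weight. The options are the $(2d-1)$-tuples of vertices. For $n\le d$, let $A_n(k,x)$ be the total weight between vertex $x$ and tuple $k$. Let $A_N(k,\cdot)$ be the total weight inside $k$.

The queries are all $d$-tuples of vertices in reflected Gray order, with a last coordinate that makes the sum constant. Then $\ell=O(p)$, $K=p^{2d-1}$ and $R=O(p^d)$, so $T=O(p^d)$. Add the weight inside each query tuple to its answer and take the minimum. This is the minimum weight of a clique on $3d-1=3N-4$ vertices.

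(c) We may assume $\varepsilon\le1$. Take the constant $C$ that the OV hypothesis provides for $\varepsilon/4$, and put $\delta=\varepsilon/12$. Split the $C\log p$ coordinates into a constant number of pieces of at most $\delta\log_2p$ bits each. A piece is encoded by a number $x\in\{1,\dots,\ell\}$ with $\ell\le p^\delta$.

The options are the $p$ vectors of the first set. Each vector of the second set becomes a query with two coordinates per piece, namely $x$ and $\ell+1-x$. The matrix for the first coordinate records the inner product on that piece, and the matrix for the second is zero. For larger $N$, add constant coordinates with zero matrices. An answer is zero exactly when the query vector is orthogonal to some option.

Process the queries in batches of $\lceil\sqrt p\rceil$. Each batch has $T=O(p^{1/2+\delta})$. An $O(T^{3-\varepsilon})$ algorithm would solve OV in time

$$O\big(p^{1/2+(1/2+\delta)(3-\varepsilon)}\big)\le O\big(p^{2-\varepsilon/4}\big),$$

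contradicting the choice of $C$. ∎
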